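# Ensemble of Thermostatically Controlled Loads without Diffusion: Random Threshold Approach

Claude

*Autonomous unpublished manuscript*

**A thermostat that switches after a Poisson delay traces the same loop as an ordinary thermostat with randomly displaced thresholds. We turn this remark into a short proof of the main result of Chertkov and Chernyak, which concerns identical devices with no thermal noise and a switching rate $0<r<\infty$. One explicit function, $G_s$, governs both relaxation and cycling. The Fokker–Planck eigenvalues with $\mathrm{Re}\,\lambda<r$ are the roots of $G_{-\lambda}=1$ in that half-plane, and the ensemble mixes exponentially. For cycling frequencies strictly between zero and the maximal one, the large deviation function is a Legendre-type transform of $\log G_s$. The proof rests on one formula for the duration of a cycle, one shift of an absolutely convergent contour integral, and two uses of Jensen's inequality.**

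Populations of Thermostatically Controlled Loads (TCL) have long been described by Fokker–Planck (FP) equations [1]. A demand response event synchronizes such a population, and randomized switching helps it to recover [2]. Chertkov and Chernyak [3] found that the recovery is tied to the cycling statistics of a single device.

We work with their **soft model** at zero diffusivity. A device has a state $z=(x,\sigma)$, with temperature $x\in[x_-,x_+]$ and $\sigma=\uparrow$ (**on**) or $\sigma=\downarrow$ (**off**). It moves according to

$$
\frac{dx}{dt}=-\frac1\tau\begin{cases}x-x_-,&\sigma=\uparrow,\\ x-x_+,&\sigma=\downarrow.\end{cases}\tag{1}
$$

An **on** device switches at rate $r$ while $x<x_\downarrow$, and an **off** device switches at rate $r$ while $x>x_\uparrow$. Throughout, $x_-<x_\downarrow<x_\uparrow<x_+$, $\tau>0$ and $0<r<\infty$.

Let $Z_t$ be the state at time $t$, and mark the state $o=(x_\uparrow,\uparrow)$. Let $T_1<T_2<\cdots$ be the positive times of visits to $o$, and $N_t$ the number of these up to time $t$. The flux is $N_t/t$. For a device started at $o$, let $g_n$ be the probability density function (PDF) of $T_n$. Then $J(t)=\sum_{n\ge1}g_n(t)$ is the probability current through $o$, and $P(n|t)=g_n(t)/J(t)$ is the distribution of the number of cycles used in [3].

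Following [3], define

$$
\alpha=\frac{x_\downarrow-x_-}{x_+-x_\downarrow},\qquad \beta=\frac{x_+-x_\uparrow}{x_\uparrow-x_-},\qquad t_{dc}=-\tau\log(\alpha\beta),\tag{2}
$$

and, for $t\geq0$ and $\mathrm{Re}\,s>-r$,

$$
p_a(t)=\frac{r(1+a)^{r\tau}e^{-rt}}{(1+ae^{-t/\tau})^{r\tau+1}},\qquad F_s(a)=\int_0^\infty e^{-st}p_a(t)\,dt,\qquad G_s=e^{-st_{dc}}F_s(\alpha)F_s(\beta).\tag{3}
$$

The main result of [3] is formed by items (3) and (4) of its introduction. We prove it in the following precise form.

**Theorem.**

1. *Spectrum.* $G_s$ extends meromorphically to the complex plane. The equation
$$G_{-\lambda}=1\tag{4}$$
has finitely many roots $\lambda_k$ in every half-plane $\mathrm{Re}\,\lambda\le\gamma$. The root $\lambda_0=0$ is simple, and all others have positive real part. A number $\lambda$ with $\mathrm{Re}\,\lambda<r$ is an FP eigenvalue if and only if it is a root. Its eigenmode $\xi_{-\lambda}$ and adjoint mode $\eta_{-\lambda}$, given by Eq. (14), are unique up to a factor.

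2. *Relaxation.* If $\gamma>0$ is not the real part of a root, then
$$J(t)=\sum_{\mathrm{Re}\,\lambda_k<\gamma}\ \operatorname*{Res}_{s=-\lambda_k}\frac{e^{st}}{1-G_s}+O(e^{-\gamma t}).\tag{5}$$
If also $\gamma<r$, then, uniformly in the initial state $z$ and in measurable $f$ with $|f|\le1$,
$$\mathbb E_zf(Z_t)=\sum_{\mathrm{Re}\,\lambda_k<\gamma}\ \operatorname*{Res}_{s=-\lambda_k}\frac{e^{st}\eta_s(z)\xi_s(f)}{1-G_s}+O(e^{-\gamma t}).\tag{6}$$
The ensemble converges in total variation to a unique steady distribution. The exact worst-case exponential rate is $\gamma_*=\min\big(\{r\}\cup\{\mathrm{Re}\,\lambda_k:\lambda_k\ne0\}\big)$.

3. *Flux.* Let $0<\omega<1/t_{dc}$, and let $n,t\to\infty$ with $n/t\to\omega$. Then $P(n|t)$ and, for every $z$, $\mathbb P_z(N_t=n)$ both have the form $\exp(-tS(\omega)+o(t))$, where
$$S(\omega)=-s_*-\omega\log G_{s_*},\qquad 1=-\omega\,\frac{d}{ds}\log G_s\Big|_{s=s_*}.\tag{7}$$
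The second equation has exactly one real solution $s_*>-r$.

The restrictions $\mathrm{Re}\,\lambda<r$ and $\gamma<r$ are not imposed in [3], but they come from the model. The modes written there for $\mathrm{Re}\,\lambda\ge r$ are not integrable. Also, a device started at $o$ retains an atom of mass at least $e^{-rt}$, which no sum of densities reproduces. All roots of the continued equation do appear in Eq. (5), which is an asymptotic expansion. We do not treat the separate results of [3] on models with noise.

The derivation in [3] reaches Eq. (4) twice: by matching solutions of the FP equations on three intervals, and by summing over cycles. It reconciles the answers by changes of variables and continues them with hypergeometric functions. Its pole expansion and saddle point evaluation are formal. The shortest rigorous completion that we know imports an exponential renewal theorem [4] and large deviation (LD) theory for renewal processes [5,6], together with a local limit estimate for $P(n|t)$. The present proof needs none of these, for three reasons.

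- The duration of a cycle is a difference of two values of one function. Both forms of Eq. (4) are read off from this identity.
- Two Poisson delays give $G_s=O(|s|^{-2})$. After setting aside trajectories with fewer than two visits to $o$, the inversion integral converges absolutely.
- The cycle time has a log-concave PDF, so Jensen's inequality replaces the saddle point analysis.

The marked state, the functions (3) and the decomposition (15) are due to [3], and are derived afresh here. Expansion over the roots of a characteristic equation is the classical method of Lotka and Feller [7]. It has counterparts for neuron populations [8,9], and a constant-speed TCL model is solved in [10]. Exponential tilting goes back to Esscher and Cramér, and has been combined with log-concavity before [11]. The entropy bound in Section IV is of a standard kind; see [12]. Our contribution is the reduction of the TCL problem to these few steps. Beyond textbook probability and complex analysis, we quote one fact: *the convolution of two log-concave PDFs on the line is log-concave* [13].

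Section I fixes the meaning of an eigenvalue. Section II describes one cycle. Section III proves parts 1 and 2 of the Theorem, Section IV proves part 3, and Section V concludes. The Appendices, which the proof does not use, give the explicit modes, the limits of slow and fast switching, and some corrections to [3].

## I. Fokker–Planck Equations

The PDF of the state obeys

$$
\begin{aligned}
\partial_tP_\uparrow&=\partial_x\Big(\frac{x-x_-}{\tau}P_\uparrow\Big)-r\mathbf 1_{x<x_\downarrow}P_\uparrow+r\mathbf 1_{x>x_\uparrow}P_\downarrow,\\
\partial_tP_\downarrow&=\partial_x\Big(\frac{x-x_+}{\tau}P_\downarrow\Big)+r\mathbf 1_{x<x_\downarrow}P_\uparrow-r\mathbf 1_{x>x_\uparrow}P_\downarrow.
\end{aligned}\tag{8}
$$

We use only the evolution that these equations describe. Put $K_tf(z)=\mathbb E_zf(Z_t)$ and $\mu(f)=\int f\,d\mu$. An initial distribution $\mu$ evolves into $\mu K_t$, where $(\mu K_t)(f)=\mu(K_tf)$.

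An *eigenmode* with *eigenvalue* $\lambda$ is a nonzero finite complex measure $\mu$ such that $\mu K_t=e^{-\lambda t}\mu$ for all $t\ge0$. An *adjoint mode* is a nonzero bounded measurable function $h$ such that $K_th=e^{-\lambda t}h$ for all $t\geq 0$.

## II. Lagrangian Representation: One Cycle

### A. Random thresholds

A device started at $o$ cools to a turning point $X_-$, warms to a turning point $X_+$, and cools back to $o$. If $E_\pm$ are its two independent exponential delays, then

$$X_--x_-=(x_\downarrow-x_-)e^{-E_-/\tau},\qquad x_+-X_+=(x_+-x_\uparrow)e^{-E_+/\tau}.$$

Thus $X_-$ and $X_+$ are independent and, on $[x_-,x_\downarrow]$ and $[x_\uparrow,x_+]$ respectively,

$$
\mathbb P(X_-<x)=\Big(\frac{x-x_-}{x_\downarrow-x_-}\Big)^{r\tau},\qquad \mathbb P(X_+>x)=\Big(\frac{x_+-x}{x_+-x_\uparrow}\Big)^{r\tau}.\tag{9}
$$

Every temperature between the turning points is crossed once in each direction. The duration of the cycle is therefore

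$$
T=\int_{X_-}^{X_+}\Big(\frac{\tau}{x-x_-}+\frac{\tau}{x_+-x}\Big)dx=\ell(X_+)-\ell(X_-),\qquad \ell(x)=\tau\log\frac{x-x_-}{x_+-x}.\tag{10}
$$

Split it as $T=t_{dc}+A_-+A_+$, with $A_-=\ell(x_\downarrow)-\ell(X_-)$ and $A_+=\ell(X_+)-\ell(x_\uparrow)$. By Eq. (9),

$$
\mathbb P(A_->t)=\mathbb P\Big(\frac{X_--x_-}{x_+-X_-}<\alpha e^{-t/\tau}\Big)=\Big(\frac{1+\alpha}{e^{t/\tau}+\alpha}\Big)^{r\tau}.\tag{11}
$$

So $A_-$ has PDF $p_\alpha$ and, by symmetry, $A_+$ has PDF $p_\beta$. Hence $G_s=\mathbb Ee^{-sT}$.

Eq. (10) also gives $G_{-\lambda}=\mathbb Ee^{-\lambda\ell(X_-)}\,\mathbb Ee^{\lambda\ell(X_+)}$. For $\mathrm{Re}\,\lambda<r$, Eq. (4) is thus the Eulerian spectral condition of [3]:

$$
(r\tau)^2\int_{x_-}^{x_\downarrow}\frac{(x_+-x)^{\lambda\tau}\,dx}{(x-x_-)^{1+(\lambda-r)\tau}}\int_{x_\uparrow}^{x_+}\frac{(x-x_-)^{\lambda\tau}\,dx}{(x_+-x)^{1+(\lambda-r)\tau}}=\big((x_\downarrow-x_-)(x_+-x_\uparrow)\big)^{r\tau}.\tag{12}
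$$

### B. Three properties of the cycle

By the strong Markov property, the increments $T_{n+1}-T_n$ are independent copies of $T$, independent of $T_1$.

**(a)** *For $\gamma<r$, $\sup_z\mathbb E_ze^{\gamma T_1}<\infty$.*

From any state, the device reaches $o$ after at most two delays and three deterministic stretches. On these stretches it is **on** above $x_\downarrow$ or **off** below $x_\uparrow$, so its speed is bounded below. Hence $T_1\le\mathrm{const}+E_-+E_+$.

**(b)** *$G_s$ is meromorphic, and $G_s=O(|s|^{-2})$ as $|s|\to\infty$ in any half-plane $\mathrm{Re}\,s\ge-\gamma$.*

The function $\phi(y)=r(1+a)^{r\tau}(1+ay)^{-r\tau-1}$ is smooth on $[0,1]$. With $y=e^{-t/\tau}$ and $w=(s+r)\tau$,

$$
F_s(a)=\tau\int_0^1y^{w-1}\phi(y)\,dy=\frac\tau w\Big(\phi(1)-\int_0^1y^{w}\phi'(y)\,dy\Big).\tag{13}
$$

The last integral has the original form, with $(w,\phi)$ replaced by $(w+1,\phi')$. Finitely many repetitions continue $F_s(a)$ to the given half-plane and show that it is $O(|s|^{-1})$ there. The factor $e^{-st_{dc}}$ is bounded in that half-plane.

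**(c)** *Every $g_n$ is log-concave.*

Since $\log(1+ae^{-t/\tau})$ is convex in $t$, the PDF $p_a$ is log-concave. Each $g_n$ is a shifted convolution of such PDFs.

## III. Soft Model: Spectral Analysis and Relaxation

By (b), the zeros of $1-G_s$ are isolated and bounded in each half-plane $\mathrm{Re}\,s\ge-\gamma$. Since $1-G_s$ is meromorphic, there are finitely many. Because $T>0$ has a PDF, $|G_s|<1$ whenever $\mathrm{Re}\,s\ge0$ and $s\ne0$. Near zero, $1-G_s\sim ms$, where $m=\mathbb ET>0$. This proves the assertions about the roots.

### A. Cutting the trajectory at the marked state

For bounded measurable $f$, define

$$
\eta_s(z)=\mathbb E_ze^{-sT_1},\qquad Q_sf(z)=\mathbb E_z\int_0^{T_1}e^{-st}f(Z_t)\,dt,\qquad \xi_s(f)=Q_sf(o).\tag{14}
$$

By (a), these are holomorphic for $\mathrm{Re}\,s>-r$. For $\gamma<r$ they are bounded on $\mathrm{Re}\,s\ge-\gamma$, uniformly in $z$ and $|f|\le1$. The motion just before and just after $o$ is deterministic, so neither the function $\eta_s$ nor the measure $\xi_s$ vanishes identically.

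For $\mathrm{Re}\,s>0$, let $R_s=\int_0^\infty e^{-st}K_t\,dt$. The Markov property at $T_1$ gives

$$R_sf(z)=Q_sf(z)+\eta_s(z)R_sf(o).$$

Set $z=o$ and use $\eta_s(o)=G_s$ to solve for $R_sf(o)$:

$$
R_sf(o)=\frac{\xi_s(f)}{1-G_s},\qquad R_sf(z)=Q_sf(z)+\frac{\eta_s(z)\xi_s(f)}{1-G_s}.\tag{15}
$$

This continues the resolvent to $\mathrm{Re}\,s>-r$, with singularities only where $G_s=1$.

### B. Eigenmodes

For $\mathrm{Re}\,s>0$, the definition of $R_s$ gives

$$K_tR_s=R_sK_t=e^{st}R_s-\int_0^te^{s(t-u)}K_u\,du.$$

Insert Eq. (15) and multiply by $1-G_s$. All terms become holomorphic in $\mathrm{Re}\,s>-r$, so the identity holds there. Where $G_s=1$ it reduces to

$$K_t\eta_s(z)\,\xi_s(f)=\eta_s(z)\,\xi_s(K_tf)=e^{st}\eta_s(z)\,\xi_s(f).$$

Thus $\xi_s$ is an eigenmode and $\eta_s$ an adjoint mode, with $\lambda=-s$.

Conversely, let $\mu$ be an eigenmode with $\mathrm{Re}\,\lambda<r$. Then $\mu(f)=(s+\lambda)\mu(R_sf)$ for large $\mathrm{Re}\,s$. By continuation to $\mathrm{Re}\,s>-r$,

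$$\mu(f)=(s+\lambda)\mu(Q_sf)+c(s)\,\xi_s(f),\qquad c(s)=\frac{(s+\lambda)\mu(\eta_s)}{1-G_s}.$$

Let $s\to-\lambda$. Any $f$ with $\xi_{-\lambda}(f)\ne0$ shows that $c(s)$ has a finite limit $c$. Hence $\mu=c\,\xi_{-\lambda}$, and $c\ne0$ forces $G_{-\lambda}=1$. The same limit in $h=(s+\lambda)R_sh$ shows that any adjoint mode $h$ is a multiple of $\eta_{-\lambda}$. Part 1 is proved.

### C. Relaxation

We prove Eqs. (5) and (6) together. For Eq. (5), take $W(t)=J(t)$ and $H_s=1$. For Eq. (6), take

$$W(t)=\mathbb E_z[f(Z_t);\,T_2\le t],\qquad H_s=\eta_s(z)\xi_s(f).$$

In the latter case $W(t)$ differs from $\mathbb E_zf(Z_t)$ by at most $\mathbb P_z(T_2>t)$, which is uniformly $O(e^{-\gamma t})$ by (a).

Both choices of $W$ are continuous, because the convolution of an integrable function with a bounded one is continuous. Indeed, $J$ is a locally finite sum of such convolutions. The second $W$ is the convolution of the PDF of $T_2$ with $t\mapsto\mathbf 1_{t\ge0}K_tf(o)$.

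In both cases, for $\mathrm{Re}\,s>0$,

$$
\int_0^\infty e^{-st}W(t)\,dt=\frac{H_sG_s}{1-G_s}=\frac{H_s}{1-G_s}-H_s.\tag{16}
$$

In the first case this is $\sum_{n\ge1}G_s^n$. In the second it is $\mathbb E_ze^{-sT_2}\,R_sf(o)$.

On $\mathrm{Re}\,s\ge-\gamma$ the factor $H_s$ is holomorphic and bounded, so Eq. (16) is $O(|s|^{-2})$ by (b). The inversion integral along $\mathrm{Re}\,s=1$ therefore converges absolutely and equals $W(t)$. Move it to $\mathrm{Re}\,s=-\gamma$. The horizontal sides vanish in the limit, the poles crossed give the stated residues, and the new line contributes $O(e^{-\gamma t})$, uniformly in $z$ and $f$. This proves Eqs. (5) and (6).

The residue at $s=0$ in Eq. (6) is $\pi(f)$, where $\pi=\xi_0/m$. By Section III B, $\pi$ is the unique steady distribution. Put

$$d(t)=\sup_z\sup_{|f|\le1}|K_tf(z)-\pi(f)|.$$

Eq. (6) gives $d(t)=O(e^{-\gamma t})$ for every $\gamma<\gamma_*$. There are two matching lower bounds.

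- With probability at least $e^{-rt}$, a device started at $o$ has not switched by time $t$ and occupies one known state. The measure $\pi$ has no atoms, since the device never rests during a cycle. Hence $d(t)\ge e^{-rt}$.
- An adjoint mode $h$ with $\lambda\ne0$ has $\pi(h)=0$, because $\pi(h)=e^{-\lambda t}\pi(h)$ for all $t$. Taking $f=h/\sup|h|$ gives $d(t)\ge e^{-t\,\mathrm{Re}\,\lambda}$.

Thus $t^{-1}\log d(t)\to-\gamma_*$, and part 2 is proved.

## IV. Statistics of Cycles

For real $s>-r$, the tilted PDF $e^{-su}g_1(u)/G_s$ has mean $m_s=-(\log G_s)'$ and variance $v_s=(\log G_s)''>0$. So $m_s$ is strictly decreasing. As $s\downarrow-r$, Eq. (3) gives $G_s\to\infty$, and hence $m_s\to\infty$. As $s\to\infty$, $m_s$ tends to $t_{dc}$, the bottom of the support. Therefore $\omega m_s=1$ has exactly one solution $s_*$, and both $s_*$ and $S$ are continuous on $0<\omega<1/t_{dc}$.

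Fix $n\geq1$ and $t>nt_{dc}$, and take $s=s_*(n/t)$. By (c),

$$q(u)=e^{-su}g_n(u)/G_s^n$$

is a log-concave PDF. It has mean $t$ and variance $nv_s$, and $q(t)=e^{tS(n/t)}g_n(t)$. Let $\varphi$ be the Gaussian PDF with the same mean and variance. Then

$$\log q(t)\ \ge\ \int q\log q\ \ge\ \int q\log\varphi\ =\ -\tfrac12\log(2\pi e\,nv_s).$$

The first step is Jensen's inequality for the concave function $\log q$. The second is Jensen's inequality in the form $\int q\log(\varphi/q)\le0$.

Also, $q$ is the convolution of $e^{-su}p_\alpha(u)/F_s(\alpha)$ with a probability measure, so it cannot exceed the supremum of that function. Altogether,

$$
\frac{1}{\sqrt{2\pi e\,nv_s}}\ \le\ e^{tS(n/t)}\,g_n(t)\ \le\ \frac{r(1+\alpha)^{r\tau}}{F_s(\alpha)}.\tag{17}
$$

Consequently $g_n(t)=\exp(-tS(\omega)+o(t))$ when $n/t\to\omega$. By Eq. (5), $J(t)\to1/m$, so the same estimate holds for $P(n|t)$.

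It remains to treat $\mathbb P_z(N_t=n)$. On this event $T_n\le t<T_{n+1}$, so $1\le e^{s(t-T_n)}+e^{s(t-T_{n+1})}$ for either sign of $s$. Taking expectations,

$$\mathbb P_z(N_t=n)\le\eta_s(z)\,(1+G_s^{-1})\,e^{-tS(n/t)}.$$

Conversely, every cycle lasts at least $t_{dc}$, so $t-t_{dc}<T_n\le t$ implies $N_t=n$. Choose $L$ with $\mathbb P_z(T_1\le L)\ge1/2$. For $n\ge2$, conditioning on $T_1$ gives

$$\mathbb P_z(N_t=n)\ge\frac{t_{dc}}2\ \min_{t-t_{dc}-L\le u\le t}g_{n-1}(u).$$

Here $(n-1)/u\to\omega$ uniformly, so Eq. (17) makes the right side $\exp(-tS(\omega)+o(t))$. This proves part 3 and the Theorem. ∎

## V. Conclusions & Path Forward

In the soft model without diffusion, $G_s$ is the Laplace transform of $\ell(X_+)-\ell(X_-)$. Its decay along vertical lines gives the relaxation. Log-concavity of the cycle time gives the flux statistics, with the bound (17) valid at finite times.

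Thermal noise is the natural next case. Cutting at a regeneration state remains possible there, but Eq. (10) is lost, and properties (a)–(c) would need substitutes.

## Appendix A: Explicit Modes

During a cycle, a state $(x,\sigma)$ with $X_-<x<X_+$ is visited once, at time

$$t(x,\uparrow)=\tau\log\frac{x_\uparrow-x_-}{x-x_-}+T\,\mathbf 1_{x>x_\uparrow},\qquad t(x,\downarrow)=\tau\log\frac{x_\uparrow-x_-}{x_+-x}-\ell(X_-).$$

So $\xi_s$ has density $|\dot x|^{-1}\,\mathbb E[e^{-st(x,\sigma)};\,X_-<x<X_+]$. In particular, the steady PDF is $\mathbb P(X_-<x<X_+)/(m|\dot x|)$.

At an eigenvalue with $\mathrm{Re}\,\lambda<r$ we have $\mathbb Ee^{\lambda T}=1$. Up to a common factor, the density becomes

$$
\begin{aligned}
\xi_{-\lambda}(x,\uparrow)&=(x-x_-)^{-1-\lambda\tau}\;\mathbb P(X_-<x)\;\mathbb E[e^{\lambda T};\,X_+>x],\\
\xi_{-\lambda}(x,\downarrow)&=(x_+-x)^{-1-\lambda\tau}\;\mathbb P(X_+>x)\;\mathbb E[e^{-\lambda\ell(X_-)};\,X_-<x].
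\end{aligned}
$$

With Eq. (9), these are the piecewise solutions (22)–(26) of [3]. Near $x_-$ the first is $(x-x_-)^{(r-\lambda)\tau-1}$ times a constant. This power is not integrable when $\mathrm{Re}\,\lambda\ge r$.

## Appendix B: Slow and Fast Switching

Fix $\tau$ and the four temperatures.

*Slow switching.* Let $rM_a$ denote the bracket in Eq. (13), and put $\zeta=1-\lambda/r$, so that $w=r\tau\zeta$. Eq. (4) becomes

$$\zeta^2=e^{\lambda t_{dc}}M_\alpha M_\beta .$$

As $r\to0$, $\phi/r\to(1+ay)^{-1}$ in $C^1[0,1]$. The right side is therefore uniformly bounded on $\mathrm{Re}\,\lambda\le1/(2\tau)$, so the roots there have bounded $\zeta$. On bounded sets of $\zeta$, the right side tends uniformly to $1$.

By Rouché's theorem, for small $r$ this half-plane contains exactly two roots, $\lambda_0=0$ and $\lambda_1=2r(1+o(1))$. The latter is real, since nonreal roots come in conjugate pairs. Hence $\gamma_*=r$ and, for a real constant $C$,

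$$J(t)=1/m+Ce^{-\lambda_1t}+O(e^{-t/(2\tau)}).$$

A fast transient is thus followed by slow relaxation without oscillations.

*Fast switching.* Eq. (11) and convexity of the exponential give $\mathbb P(A_->t)\le e^{-rt/(1+\alpha)}$, and similarly for $A_+$. So $G_s\to e^{-st_{dc}}$ locally uniformly as $r\to\infty$. By Hurwitz's theorem, for each integer $k$ some eigenvalue tends to $2\pi ik/t_{dc}$. The ensemble has long-lived oscillations with period tending to $t_{dc}$, and $\gamma_*\to0$.

## Appendix C: Differences from the Original Statements

We refer to the arXiv version of [3]. Three misprints have been corrected above. Its Eq. (8) interchanges the two rates. Its Eq. (27) has $(r\tau)^2$ on the wrong side, as $\lambda=0$ shows. Its Eq. (38) omits a logarithm.

Three informal observations in [3] also need correction.

- The value $\lambda=r$ is a double pole of $G_{-\lambda}$, not a root. Indeed, the bracket in Eq. (13) equals $\phi(0)>0$ at $w=0$.
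- Only finitely many roots have $\mathrm{Re}\,\lambda<r$, however large $r$ is.
- For fast switching the mixing rate tends to zero, rather than being equal to $r$. The same behavior was found for constant speeds in [10].

## References

[1] R. Malhamé and C.-Y. Chong, Electric load model synthesis by diffusion approximation of a high-order hybrid-state stochastic system, *IEEE Trans. Automat. Control* **30**, 854–860 (1985).

[2] D. Angeli and P. A. Kountouriotis, A stochastic approach to dynamic-demand refrigerator control, *IEEE Trans. Control Syst. Technol.* **20**, 581–592 (2012).

[3] M. Chertkov and V. Chernyak, Ensemble of thermostatically controlled loads: statistical physics approach, arXiv:1701.04939 (2017).

[4] C. Stone, On moment generating functions and renewal theory, *Ann. Math. Statist.* **36**, 1298–1301 (1965).

[5] P. W. Glynn and W. Whitt, Large deviations behavior of counting processes and their inverses, *Queueing Systems* **17**, 107–128 (1994).

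[6] R. Lefevere, M. Mariani and L. Zambotti, Large deviations for renewal processes, *Stochastic Process. Appl.* **121**, 2243–2271 (2011).

[7] W. Feller, On the integral equation of renewal theory, *Ann. Math. Statist.* **12**, 243–267 (1941).

[8] B. Pietras, N. Gallice and T. Schwalger, Low-dimensional firing-rate dynamics for populations of renewal-type spiking neurons, arXiv:2003.06038 (2020).

[9] L. Falorsi, G. V. Vinci and M. Mattia, Spectral theory for population density dynamics of spiking neurons with refractoriness, arXiv:2607.20699 (2026).

[10] D. Métivier, I. Luchnikov and M. Chertkov, Power of ensemble diversity and randomization for energy aggregation, arXiv:1808.09555 (2018).

[11] J. L. Jensen, Uniform saddlepoint approximations and log-concave densities, *J. Roy. Statist. Soc. B* **53**, 157–172 (1991).

[12] S. Bobkov and M. Madiman, The entropy per coordinate of a random vector is highly constrained under convexity conditions, arXiv:1006.2883 (2010).

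[13] A. Prékopa, On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)* **34**, 335–343 (1973).
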